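# The Takahashi–Takahashi Iteration for Inverse Uniformly Monotone Mappings: Norm Convergence and Matching Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wang proved norm convergence of an algorithm of Takahashi and Takahashi to a common solution of a generalized equilibrium problem and a fixed point problem, assuming that the governing mapping $A$ is inverse strongly monotone. We extend their theorem to mappings that are inverse uniformly monotone on bounded sets. The step size is chosen from the current residual and a modulus of $A$, and no new condition is placed on the weights. We also bound the number of iterations needed to reach a given residual. Among mappings defined on the whole space and uniformly continuous on bounded sets, our hypothesis is necessary for any such bound that is uniform over bounded data. For each mapping on the whole space that satisfies the hypothesis, the bound is optimal once two idle coordinates are adjoined, up to absolute constants inside and outside the modulus, however the parameters are chosen.

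## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Given $F:C\times C\to\mathbb R$ and $A:C\to\mathcal H$, the generalized equilibrium problem asks for $x^*\in C$ such that
$$F(x^*,y)+\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1}$$
Its solution set is written $\mathrm{EP}(F;A)$, or $\mathrm{EP}(F)$ when $A=0$. For a nonexpansive mapping $S:C\to C$, we look for a point of
$$\Omega=\mathrm{Fix}(S)\cap\mathrm{EP}(F;A).$$
The algorithm of Takahashi and Takahashi [1] starts from $u,x_0\in C$ and computes $z_n\in C$ and $x_{n+1}$ from
$$\begin{gathered}F(z_n,y)+\langle Ax_n,y-z_n\rangle+\frac1{\lambda_n}\langle y-z_n,z_n-x_n\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)S[\alpha_nu+(1-\alpha_n)z_n],\end{gathered}\tag{2}$$
where $\alpha_n,\beta_n\in[0,1]$ and $\lambda_n>0$. Suppose that $\Omega\ne\emptyset$ and that $A$ is $\nu$-inverse strongly monotone:
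$$\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2,\quad\forall x,y\in C.\tag{3}$$
Zhang and Wang [2, Theorem 6] showed that $(x_n)$ converges in norm to the point of $\Omega$ nearest to $u$, provided that
$$0<\inf\lambda_n\le\sup\lambda_n<2\nu,\quad 0<\inf\beta_n\le\sup\beta_n<1,\quad\alpha_n\to0,\quad\sum\alpha_n=\infty.\tag{4}$$
This removed the requirement $|\lambda_{n+1}-\lambda_n|\to0$ of [1]. More recently, Sulaver [3] allowed vanishing steps, under the sharp condition $\alpha_n=o(\lambda_n^2)$, in a related scheme that has no forward step.

Condition (3) can be avoided by changing the algorithm, as in the extragradient and corrected splitting methods [4–6]. For an uncorrected forward step, Bello Cruz and Iusem [7] treated paramonotone variational inequalities, and Bello Cruz and Nghia [8] treated convex minimization without a Lipschitz gradient. These two works do not combine an arbitrary monotone bifunction with a fixed point constraint.

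This paper determines how far (3) can be weakened for algorithm (2) itself. We require (3) only on bounded sets and only when $\|Ax-Ay\|\ge t$, with a constant $\nu(t)>0$ that may tend to zero with $t$ at any speed. We call this condition (U). In finite dimensions it means that $A$ is continuous and paramonotone. Our results are as follows.

1. Under (U), norm convergence holds for all the weights allowed by (4), if $\lambda_n$ is tied to the value of $\nu(\cdot)$ at a quarter of the current residual. The number of iterates with a large residual is bounded explicitly (Theorem 8). A constant $\nu(\cdot)$ gives the theorem of [2].
2. The residual falls below $\varepsilon$ within $O\big((\varepsilon\nu(\varepsilon/4))^{-2}\big)$ iterations on bounded data, for suitable weights. For each individual $A:\mathcal H\to\mathcal H$, a corresponding lower bound holds for the mapping $(x,w)\mapsto(Ax,0)$ on $\mathcal H\times\mathbb R^2$, for every choice of parameters (Theorem 13).
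3. If $A:\mathcal H\to\mathcal H$ is uniformly continuous on bounded sets, then (U) is necessary for any uniform iteration bound. In finite dimensions it is necessary even for convergence on all problems (Theorem 14). In infinite dimensions, paramonotonicity is not enough for convergence under the weight conditions in (4), even for a bounded linear $A$ (Example 16).

The lower bounds concern algorithm (2) only. Inverse uniformly monotone operators were studied in [9, 10], and a smoothness constant that depends on the accuracy is familiar from Nesterov's universal methods [11]. The observation behind our step rule is that an increment of $A$ which is small compared with the residual is absorbed by the resolvent, so (3) is not needed for it.

## 2. Preliminaries and Notations

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence, and put $C_R=\{x\in C:\|x\|\le R\}$ and $t_+=\max\{t,0\}$. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and satisfies
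$$\langle x-P_Dx,w-P_Dx\rangle\le0,\quad\forall w\in D.\tag{5}$$
Every bifunction below is assumed to satisfy, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Three classical facts will be used.

**Lemma 1** (see [12]). *If $T:C\to C$ is nonexpansive, then $\mathrm{Fix}(T)$ is closed and convex. If $(x_n)\subset C$, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2** (see [13, 14]). *For $\lambda>0$ and $x\in\mathcal H$ there is exactly one $z=J_\lambda x\in C$ such that*
$$F(z,y)+\lambda^{-1}\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$
*The resolvent $J_\lambda$ is nonexpansive, and $\mathrm{Fix}(J_\lambda)=\mathrm{EP}(F)$.*

**Lemma 3** (Kirszbraun–Valentine [15]). *A nonexpansive mapping from a subset of $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to $\mathcal H$.*

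**Definition 4.** A *modulus* of $A$ on $D\subset C$ is a nondecreasing function $\nu:(0,\infty)\to(0,1/2]$ such that
$$\langle Ax-Ay,x-y\rangle\ge\nu(t)\|Ax-Ay\|^2\quad\text{whenever }x,y\in D,\ \|Ax-Ay\|\ge t.\tag{6}$$
We say that $A$ is *inverse uniformly monotone on bounded sets*, or satisfies **(U)**, if it has a modulus on every $C_R$.

The bound $1/2$ is only a normalization; see Remark 11. For an arbitrary mapping $A$, set
$$\nu_R(t)=\min\left\{\frac12,\ \inf\left\{\frac{\langle Ax-Ay,x-y\rangle}{\|Ax-Ay\|^2}:x,y\in C_R,\ \|Ax-Ay\|\ge t\right\}\right\},$$
with $\inf\emptyset=\infty$. This quantity is nondecreasing in $t$ and nonincreasing in $R$. Condition (U) says that it is always positive, and then $\nu_R$ is the largest modulus on $C_R$.

Recall that $A$ is *paramonotone* if $\langle Ax-Ay,x-y\rangle>0$ whenever $Ax\ne Ay$. Such a mapping is monotone.

**Lemma 5.**

(i) *If $A$ satisfies (U), then $A$ is paramonotone, and it is bounded and uniformly continuous on bounded sets.*

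(ii) *Let $A$ be monotone and bounded on bounded sets. Then (U) holds if and only if, for all bounded sequences $(p_k),(q_k)$ in $C$,*
$$\langle Aq_k-Ap_k,q_k-p_k\rangle\to0\quad\Longrightarrow\quad Aq_k-Ap_k\to0.$$

(iii) *If $\dim\mathcal H<\infty$, then (U) holds if and only if $A$ is continuous and paramonotone.*

*Proof.* Paramonotonicity is immediate from (6). By the Cauchy–Schwarz inequality, for $x,y\in C_R$,
$$\|Ax-Ay\|\ge t\quad\Longrightarrow\quad\nu_R(t)\|Ax-Ay\|\le\|x-y\|.\tag{7}$$
This gives the rest of (i). In (ii), the denominators in the definition of $\nu_R(t)$ are bounded above and bounded away from zero. Hence $\nu_R(t)=0$ exactly when the numerators have infimum zero. Part (iii) follows from (i), (ii) and compactness. □

The last lemma of this section is needed only for the lower bounds. It adapts the subdivision argument for the quadratic growth of moduli; compare [9, Proposition 4.1].

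**Lemma 6.** *Let $A:C\to\mathcal H$ be arbitrary and $R,\varepsilon,\rho>0$. Suppose that*
$$\langle Ax-Ay,x-y\rangle\ge\rho\|Ax-Ay\|\quad\text{whenever }x,y\in C_R,\ \|Ax-Ay\|\ge\varepsilon.$$
*Then $\nu_R(\varepsilon)\ge\min\{1/2,\rho/(9\varepsilon)\}$.*

*Proof.* Fix $x,y\in C_R$ with $g=Ax-Ay$ and $\|g\|\ge\varepsilon$. Choose the integer $k\ge1$ with $(2k-1)\varepsilon\le\|g\|<(2k+1)\varepsilon$, and put
$$w(s)=y+s(x-y),\qquad\phi(s)=\langle Aw(s)-Ay,g\rangle/\|g\|.$$
By hypothesis, points of $C_R$ at distance less than $\rho$ have images at distance less than $\varepsilon$. So $\phi$ changes by less than $\varepsilon$ between consecutive points of a sufficiently fine grid of $[0,1]$.

Let $s_0=0$ and $s_k=1$. For $1\le i<k$, let $s_i$ be the first grid point with $\phi(s_i)\ge(2i-1)\varepsilon$; then $\phi(s_i)<2i\varepsilon$. It follows that $s_0<\dots<s_k$ and
$$\|Aw(s_i)-Aw(s_{i-1})\|\ge\phi(s_i)-\phi(s_{i-1})\ge\varepsilon,\quad1\le i\le k.$$
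Applying the hypothesis to each piece,
$$\langle g,x-y\rangle\ge\sum_{i=1}^k\frac{\rho\varepsilon}{s_i-s_{i-1}}\ge\rho\varepsilon k^2\ge\frac{\rho}{9\varepsilon}\|g\|^2.\qquad\square$$

## 3. Algorithm and Its Convergence

For $x\in C$ define
$$T_\lambda x=J_\lambda(x-\lambda Ax),\qquad r(x)=\|x-T_1x\|,\qquad\mathrm{res}(x)=\max\{r(x),\|x-Sx\|\}.$$
By Lemma 2, $\mathrm{Fix}(T_\lambda)=\mathrm{EP}(F;A)$, so $\mathrm{res}$ vanishes exactly on $\Omega$. Under (U), the mapping $T_\lambda$ may fail to be nonexpansive for every $\lambda>0$. Part (c) of the next lemma takes the place of the averagedness used in [2]. Part (a) is a standard refinement of [2, Lemma 5(d)].

**Lemma 7.** *Let $x\in C$, $0<\lambda\le1$ and $z=T_\lambda x$.*

(a) *$\lambda r(x)\le\|x-z\|\le r(x)$.*

(b) *For $p\in\mathrm{EP}(F;A)$,*
$$\|z-p\|^2\le\|x-p\|^2-\|x-z\|^2-2\lambda\langle Ax-Ap,z-p\rangle.$$

(c) *Let $p\in\mathrm{EP}(F;A)$, let $\nu$ be a modulus of $A$ on a set containing $x$ and $p$, and let $1\le b<2$. If $r(x)=0$ or $\lambda\le b\,\nu(r(x)/4)$, then*
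$$\|z-p\|^2\le\|x-p\|^2-(1-b/2)\|x-z\|^2.$$

*Proof.* Write $v=x-z$.

(a) Let $z'=T_1x$ and $v'=x-z'$. Test the inequality defining $z$ at $z'$, test the one defining $z'$ at $z$, and add. By (A2), $\langle v-v',v-\lambda v'\rangle\le0$. The Cauchy–Schwarz inequality then gives
$$(\|v\|-\|v'\|)(\|v\|-\lambda\|v'\|)\le0.$$

(b) Put $g=Ax-Ap$. Add the inequality defining $z$, tested at $p$, to inequality (1) for $p$, tested at $z$. By (A2), $\langle z-p,v-\lambda g\rangle\ge0$. Insert this into
$$\|x-p\|^2=\|z-p\|^2+2\langle z-p,v\rangle+\|v\|^2.$$

(c) If $r(x)=0$, then $z=x$. Otherwise put $t=r(x)/4$. By (b) it is enough to prove that
$$\Delta:=2\lambda\langle g,v\rangle-2\lambda\langle g,x-p\rangle\le\frac b2\|v\|^2.$$
If $\|g\|\ge t$, then (6) gives
$$\Delta\le2\lambda\big(\|g\|\|v\|-\nu(t)\|g\|^2\big)\le\frac{\lambda}{2\nu(t)}\|v\|^2\le\frac b2\|v\|^2.$$
If $\|g\|<t$, then $\lambda\|g\|\le\|v\|/4$ by (a). Since $\langle g,x-p\rangle\ge0$, we get $\Delta\le\|v\|^2/2$. □

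With $\gamma_n=1-\beta_n$, algorithm (2) reads
$$z_n=T_{\lambda_n}x_n,\qquad y_n=\alpha_nu+(1-\alpha_n)z_n,\qquad x_{n+1}=\beta_nx_n+\gamma_nSy_n.\tag{8}$$
We abbreviate $r_n=r(x_n)$. For a given $A$, a *problem of size $R$* is a quadruple $(F,S,u,x_0)$ in which $F$ satisfies (A1)–(A4), $S:C\to C$ is nonexpansive, $u,x_0\in C_R$, and $\Omega\cap C_R\ne\emptyset$. Whenever $\Omega\ne\emptyset$, the data have size $R$ for some $R$.

**Theorem 8.** *Let $A:C\to\mathcal H$ satisfy (U), let $(F,S,u,x_0)$ be a problem of size $R$, and let $\nu$ be a modulus of $A$ on $C_{3R}$. Suppose that*
$$\beta_n\ge c>0,\qquad\alpha_n\to0,\qquad\sum_{n=0}^\infty\gamma_n\alpha_n=\infty,\tag{9}$$
*and that, for some constants $0<a\le1\le b<2$, the steps $\lambda_n\in(0,1]$ satisfy*
$$a\,\nu(r_n/4)\le\lambda_n\le b\,\nu(r_n/4)\quad\text{whenever }r_n>0.\tag{10}$$
*Then the sequence $(x_n)$ generated by (8) converges in norm to $P_\Omega u$. Moreover, with $\kappa=\min\{c,1-b/2\}$, for all $\varepsilon>0$ and $0\le m<N$,*
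$$\sum_{\substack{m\le n<N\\ \mathrm{res}(x_n)\ge\varepsilon}}\gamma_n\ \le\ \frac{4R^2}{\kappa a^2\varepsilon^2\nu(\varepsilon/4)^2}\left(1+3\sum_{n=m}^{N-1}\gamma_n\alpha_n\right).\tag{11}$$

The proof rests on two further lemmas.

**Lemma 9.** *Let $A$ satisfy (U). Then $\Omega$ is closed and convex. If $(w_k)\subset C$, $w_k\rightharpoonup w$ and $\mathrm{res}(w_k)\to0$, then $w\in\Omega$.*

*Proof.* By Lemma 5(i), $G(x,y)=F(x,y)+\langle Ax,y-x\rangle$ satisfies (A1)–(A4). Let $Q$ be its resolvent with parameter $1$. Then $\Omega=\mathrm{Fix}(S)\cap\mathrm{Fix}(Q)$ is closed and convex.

Put $v_k=T_1w_k$ and $e_k=w_k-v_k+Av_k-Aw_k$. We have $w_k-v_k\to0$, so $e_k\to0$ by uniform continuity on bounded sets. The inequality defining $v_k$ can be written as
$$G(v_k,y)\ge\langle e_k,y-v_k\rangle,\quad\forall y\in C,$$
which means that $v_k=Q(v_k+e_k)$. Hence $\|v_k-Qv_k\|\le\|e_k\|\to0$. Now apply Lemma 1 to $Q$ and $(v_k)$, and to $S$ and $(w_k)$. □

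The next lemma uses a subsequence argument of the kind introduced by Maingé [16], in a form close to [3, Lemma 2.2]. Its second hypothesis is the ratio condition of [3], imposed only where the residual is not small.

**Lemma 10.** *Let $A$ satisfy (U), $\Omega\ne\emptyset$ and $x^*=P_\Omega u$. Assume (9) and $\lambda_n\in(0,1]$. Suppose that for some $\sigma>0$ and all large $n$,*
$$\|z_n-x^*\|^2\le\|x_n-x^*\|^2-\sigma\|x_n-z_n\|^2.\tag{12}$$
*Then $(x_n)$ is bounded. If in addition*
$$\alpha_n/\lambda_n^2\to0\quad\text{along every subsequence on which }\inf r_n>0,\tag{13}$$
*then $x_n\to x^*$.*

*Proof.* For large $n$, (12) gives $\|x_{n+1}-x^*\|\le\max\{\|x_n-x^*\|,\|u-x^*\|\}$. Thus $(x_n)$, $(z_n)$ and $(y_n)$ are bounded. For every $p\in\Omega$,
$$\|x_{n+1}-p\|^2\le\beta_n\|x_n-p\|^2+\gamma_n\|y_n-p\|^2-\beta_n\gamma_n\|x_n-Sy_n\|^2.\tag{14}$$
Set
$$s_n=\|x_n-x^*\|^2,\quad\xi_n=2\langle u-x^*,y_n-x^*\rangle,\quad D_n=\|x_n-z_n\|^2+\|x_n-Sy_n\|^2.$$
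We have $\|y_n-x^*\|^2\le(1-\alpha_n)\|z_n-x^*\|^2+\alpha_n\xi_n$. Together with (12) and (14), this yields for large $n$
$$s_{n+1}\le(1-\gamma_n\alpha_n)s_n+\gamma_n(\alpha_n\xi_n-\sigma'D_n),\qquad\sigma'=\min\{\sigma/2,c\}.\tag{15}$$

Fix $\eta>0$. We claim that $\alpha_n\xi_n-\sigma'D_n\le\eta\alpha_n$ for all large $n$. If not, then along a subsequence $\xi_n>\eta$ and, as $(\xi_n)$ is bounded, $D_n\le M\alpha_n$ for a constant $M$. Along this subsequence $x_n-z_n\to0$ and $x_n-Sy_n\to0$. Therefore $x_n-y_n\to0$ and $x_n-Sx_n\to0$. By Lemma 7(a),
$$r_n^2\le D_n/\lambda_n^2\le M\alpha_n/\lambda_n^2,$$
so (13) forces $r_n\to0$ along the subsequence. Pass to a further subsequence with $x_n\rightharpoonup w$. By Lemma 9, $w\in\Omega$. Then $\xi_n\to2\langle u-x^*,w-x^*\rangle\le0$ by (5), a contradiction.

By the claim and (15), eventually $(s_{n+1}-\eta)_+\le(1-\gamma_n\alpha_n)(s_n-\eta)_+$. Since $\sum\gamma_n\alpha_n=\infty$, we obtain $\limsup s_n\le\eta$. As $\eta$ is arbitrary, $s_n\to0$. □

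*Proof of Theorem 8.* Fix $p\in\Omega\cap C_R$. Both $u$ and $x_0$ lie within $2R$ of $p$. If $\|x_n-p\|\le2R$, then $x_n\in C_{3R}$, and Lemma 7(c) shows that $z_n$ lies within $2R$ of $p$. So do $y_n$ and $x_{n+1}$. By induction, $\|x_n-p\|\le2R$ for all $n$.

The point $x^*=P_\Omega u$ also belongs to $C_{3R}$, because $\|x^*-p\|\le\|u-p\|$. Hence Lemma 7(c) gives (12). If $r_n\ge\varepsilon$, then $\lambda_n\ge a\nu(\varepsilon/4)$, which gives (13). By Lemma 10, $x_n\to x^*$.

To prove (11), put
$$E_n=\|x_n-z_n\|^2+\|x_n-Sy_n\|^2+16R^2\alpha_n.$$
By convexity, $\|y_n-p\|^2\le\|z_n-p\|^2+4R^2\alpha_n$. Using Lemma 7(c), (14) and $\kappa\le1/2$, we get
$$\kappa\gamma_nE_n\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+12R^2\gamma_n\alpha_n.\tag{16}$$
If $r_n\ge\varepsilon$, then $\sqrt{E_n}\ge\lambda_nr_n\ge a\varepsilon\nu(\varepsilon/4)$. If $\|x_n-Sx_n\|\ge\varepsilon$, then
$$\varepsilon\le\|x_n-Sy_n\|+\|y_n-x_n\|\le\|x_n-Sy_n\|+\|x_n-z_n\|+4R\alpha_n\le\sqrt{3E_n}.$$
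Since $a\nu(\varepsilon/4)\le1/2$, we again have $\sqrt{E_n}\ge a\varepsilon\nu(\varepsilon/4)$. Summing (16) over $m\le n<N$ proves (11). □

**Remark 11.** Let $A$ be $\nu_0$-inverse strongly monotone. Replacing $(F,A,\lambda_n)$ by $(2\nu_0F,2\nu_0A,\lambda_n/(2\nu_0))$ leaves the iterates unchanged and makes $\nu\equiv1/2$ a modulus on $C$. In the original variables, (10) becomes $a\nu_0\le\lambda_n\le b\nu_0$. Thus Theorem 8 contains [2, Theorem 6]. For a nonconstant modulus, computing $r_n$ costs one more resolvent and no further evaluation of $A$.

If $A$ has a modulus on all of $C$, rule (10) does not involve $R$. For convergence alone, $R$ need never be known.

**Corollary 12.** *Let $A$ satisfy (U), let $\Omega\ne\emptyset$, and assume (9). Choose positive integers $k_n\to\infty$ so slowly that $\alpha_n/\nu_{k_n}(1/k_n)^2\to0$. Put $R_n=\max\{k_n,\|x_n\|\}$ and $\lambda_n=\nu_{R_n}(r_n/4)$, with $\lambda_n=1$ if $r_n=0$. Then $x_n\to P_\Omega u$.*

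*Proof.* Once $k_n\ge\|P_\Omega u\|$, Lemma 7(c) gives (12). So $(x_n)$ is bounded, and eventually $R_n=k_n$. For each $\varepsilon>0$ and all large $n$ with $r_n\ge\varepsilon$, we then have $\lambda_n\ge\nu_{k_n}(1/k_n)$. This gives (13). □

## 4. Necessity and Optimality

In this section $C$ is the whole space. Let $N_A(R,\varepsilon)$ be the least $N$ with the following property: for every problem of size $R$ there are parameters $\alpha_n,\beta_n\in[0,1]$ and $\lambda_n>0$ such that $\mathrm{res}(x_n)<\varepsilon$ for some $n\le N$. If there is no such $N$, set $N_A(R,\varepsilon)=\infty$. The parameters may depend on the entire problem, so a lower bound for $N_A$ applies to every adaptive rule.

Define $\hat A$ on $\mathcal H\times\mathbb R^2$ by $\hat A(x,w)=(Ax,0)$. It has the same functions $\nu_R$ as $A$.

**Theorem 13.** *Let $A:\mathcal H\to\mathcal H$ be any mapping. If $A$ satisfies (U), then for $0<\varepsilon\le R/15$,*
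$$\left(\frac{R}{27\,\varepsilon\,\nu_{R/3}(\varepsilon)}\right)^2\le N_{\hat A}(R,\varepsilon)\le\left(\frac{9R}{\varepsilon\,\nu_{3R}(\varepsilon/4)}\right)^2.\tag{17}$$
*The upper bound also holds for $N_A(R,\varepsilon)$. It is achieved, for all such $\varepsilon$ at once, by the norm convergent choice*
$$\alpha_n=\frac1{n+1},\qquad\beta_n=\frac12,\qquad\lambda_n=\nu_{3R}(r_n/4)\quad(\lambda_n=1\text{ if }r_n=0).$$
*If $A$ does not satisfy (U), then $N_{\hat A}(R,\varepsilon)=\infty$ for some $R,\varepsilon>0$.*

*Proof.* For the upper bound, put $X=R^2/(\varepsilon\nu_{3R}(\varepsilon/4))^2\ge1$, and apply (11) with $a=b=1$, $\kappa=1/2$ and $N=2m$. At most $40X$ indices in $[m,2m)$ have $\mathrm{res}(x_n)\ge\varepsilon$. Taking $m=\lfloor40X\rfloor+1$ gives an index $n\le80X+1\le81X$ with $\mathrm{res}(x_n)<\varepsilon$.

For the lower bound, let $A$ be arbitrary, $L=R/3$ and $\varepsilon\le L/5$. Fix a unit vector $e\in\mathbb R^2$.

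*Case 1: $\nu_L(\varepsilon)<1/2$.* Take $\eta$ with $\nu_L(\varepsilon)_+<\eta\le1/2$, and put $\rho=9\varepsilon\eta\le L$. By Lemma 6 there are $p,q$ of norm at most $L$ such that $g=Aq-Ap$ satisfies
$$\|g\|\ge\varepsilon,\qquad\langle g,q-p\rangle<\rho\|g\|.$$
Consequently,
$$\|q-sg-p\|^2\ge\|q-p\|^2-\rho^2,\quad\forall s\ge0.\tag{18}$$
Let $F((x,w),(x',w'))=-\langle Ap,x'-x\rangle$, so that
$$T_\lambda(x,w)=(x-\lambda(Ax-Ap),w).$$

We construct a mapping $S$ that undoes each forward step, at the price of a small decrease in the second component. With $\delta=\rho^2/L\le L$, define
$$S(p,0)=(p,0),\qquad S(q-sg,te)=(q,(t-\delta)e)\quad(s\ge0,\ L\le t\le2L).$$
This mapping does not increase the distance between two points of the second kind. Nor does it increase their distance to $(p,0)$, by (18) and the inequality $t^2-(t-\delta)^2\ge\delta L=\rho^2$. Extend $S$ to a nonexpansive mapping of $\mathcal H\times\mathbb R^2$ by Lemma 3. Then $(p,0)\in\Omega$, and $u=x_0=(q,2Le)$ gives a problem of size $R$.

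Let the parameters be arbitrary. If $x_n=(q,t_ne)$ with $L\le t_n\le2L$, then
$$y_n=\big(q-(1-\alpha_n)\lambda_ng,\ t_n'e\big),\qquad t_n\le t_n'\le2L.$$
Hence $x_{n+1}=(q,t_{n+1}e)$ with $t_n-\delta\le t_{n+1}\le2L$. By induction, $r_n=\|g\|\ge\varepsilon$ for all $n\le L/\delta$. Therefore
$$N_{\hat A}(R,\varepsilon)\ge\frac{L^2}{\rho^2}=\left(\frac{R}{27\varepsilon\eta}\right)^2.$$
Let $\eta\downarrow\nu_L(\varepsilon)_+$. Under (U) this gives the lower bound in (17). If (U) fails, then $\nu_L(\varepsilon)\le0$ for some $L$ and all small $\varepsilon$, and we obtain $N_{\hat A}(3L,\varepsilon)=\infty$.

*Case 2: $\nu_L(\varepsilon)=1/2$.* Choose a unit vector $v\in\mathbb R^2$ with $\langle v,e\rangle=\tau:=2\varepsilon/L$. Let
$$F((x,w),(x',w'))=-\langle A0,x'-x\rangle+\langle w,v\rangle\langle w'-w,v\rangle,\qquad S(x,w)=(0,\langle w,e\rangle e),$$
and $u=x_0=(0,2Le)$. The origin lies in $\Omega$, and
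$$T_\lambda(0,w)=\Big(0,\ w-\frac{\lambda}{1+\lambda}\langle w,v\rangle v\Big).$$
For arbitrary parameters, $x_n=(0,t_ne)$ with $(1-\tau^2)t_n\le t_{n+1}\le2L$. Thus $t_n\ge L$ and $r_n=t_n\tau/2\ge\varepsilon$ for all $n\le1/(2\tau^2)=L^2/(8\varepsilon^2)$. This number exceeds the required $4L^2/(81\varepsilon^2)$. □

Under a continuity assumption, the necessity of (U) needs no extra coordinates.

**Theorem 14.** *Let $A:\mathcal H\to\mathcal H$ be uniformly continuous on bounded sets. The following are equivalent:*

(i) *$A$ satisfies (U);*

(ii) *$N_A(R,\varepsilon)<\infty$ for all $R,\varepsilon>0$.*

*If $\dim\mathcal H<\infty$, they are also equivalent to:*

(iii) *for every problem with $\Omega\ne\emptyset$, some choice of parameters makes $(x_n)$ converge to a point of $\Omega$.*

*Proof.* By Theorems 8 and 13, (i) implies (ii) and (iii). For the converses, take $p\ne q$, put $\ell=\|q-p\|$ and $e=(q-p)/\ell$, and consider
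$$F(x,y)=-\langle Ap,y-x\rangle,\qquad Sy=p+\min\{\|y-p\|,\ell\}e,\qquad u=x_0=q.\tag{19}$$
Here $S$ is nonexpansive, $p\in\Omega$ and $r(x)=\|Ax-Ap\|$. For arbitrary parameters, $x_n=p+t_ne$ with $0\le t_n\le\ell$. Writing $g_n=Ax_n-Ap$, we have
$$y_n-p=t_n'e-(1-\alpha_n)\lambda_ng_n,\qquad t_n\le t_n'\le\ell.$$
If $g_n\ne0$, put $\theta_n=\langle g_n,e\rangle_+/\|g_n\|$. Minimizing over the nonnegative coefficient $(1-\alpha_n)\lambda_n$ gives $\|y_n-p\|\ge t_n\sqrt{1-\theta_n^2}$. Hence
$$t_{n+1}\ge t_n-\ell\theta_n^2.\tag{20}$$

If $A$ is not paramonotone, choose $p,q$ with $Ap\ne Aq$ and $\langle Aq-Ap,e\rangle\le0$. By (20), $x_n=q\notin\Omega$ for all $n$, so both (ii) and (iii) fail. With Lemma 5(iii), this proves that (iii) implies (i) in finite dimensions.

Now let $A$ be paramonotone but fail (U). Uniform continuity makes $A$ bounded on balls. By Lemma 5(ii), there are $R,\varepsilon>0$ and pairs $p,q\in C_R$ with $\|Aq-Ap\|\ge2\varepsilon$ for which $\eta=\langle Aq-Ap,q-p\rangle>0$ is arbitrarily small. Choose $\delta>0$ such that points of $C_R$ at distance at most $\delta$ have images at distance at most $\varepsilon$. Then $\ell>\delta$.

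As long as $t_n\ge\ell-\delta$, we have $\|g_n\|\ge\varepsilon$, and $\langle g_n,e\rangle\le\eta/\ell$ by monotonicity. So $\ell\theta_n^2\le\eta^2/(\delta\varepsilon^2)$. By (20), $r_n\ge\varepsilon$ for all $n\le(\delta\varepsilon/\eta)^2$. Letting $\eta\to0$ gives $N_A(R,\varepsilon)=\infty$. □

**Remark 15.** Beyond inverse strong monotonicity, the steps cannot have a positive lower bound common to all problems. Suppose that $\lambda_n\ge\lambda>0$ and $\alpha_n\le1/2$, and that $A$ is not $(\lambda/4)$-inverse strongly monotone. Use (19) with a pair satisfying $\langle Aq-Ap,q-p\rangle<\frac\lambda4\|Aq-Ap\|^2$. If $x_n=q$, then $\|y_n-p\|\ge\ell$ and $x_{n+1}=q$. So the iteration stays at $q\notin\Omega$.

In infinite dimensions, Lipschitz continuity and paramonotonicity cannot replace (U) in Theorem 8, even if no iteration bound is asked for and the steps are unrestricted.

**Example 16.** Let $\mathcal H_1$ consist of the real functions $h\in L^2(\mathbb R)$ whose Fourier transform vanishes outside $\{1\le|\xi|\le2\}$. Writing $|\cdot|_2$ for the $L^2$ norm, we have
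$$h'\in\mathcal H_1,\qquad|h|_2\le|h'|_2\le2|h|_2,\qquad\int hh'=0.$$
Give $\mathcal H_1$ the equivalent inner product $\langle h,k\rangle=\int h(s)k(s)(2-\tanh s)\,ds$. Integration by parts gives
$$\langle h',h\rangle=\frac12\int\frac{h(s)^2}{\cosh^2s}\,ds>0\quad(h\ne0).$$
So $A(h,w)=(h',0)$ is a bounded linear paramonotone mapping on $\mathcal H_1\times\mathbb R^2$.

Fix $d\in(0,1)$ and put $\tau=(1-d)/2$. Let $K$ be the rotation of $\mathbb R^2$ by a right angle and $e$ a unit vector. Take
$$F((h,w),(k,v))=\tau\langle Kw,v-w\rangle,\qquad S(h,w)=(h,\langle w,e\rangle e),$$
with $u=(0,e)$ and $x_0=(h_0,e)$, where $h_0\ne0$. Then $\Omega=\{0\}$. *For no parameters with $\alpha_n\to0$, $0<\beta_n\le d$ and $\lambda_n>0$ does $(x_n)$ converge to $0$, even weakly.*

Indeed, $T_\lambda(h,w)=(h-\lambda h',(I+\lambda\tau K)^{-1}w)$. Put $\delta_n=\gamma_n\alpha_n<1$ and $\mu_n=\gamma_n(1-\alpha_n)$. Then $x_n=(h_n,t_ne)$, where $h_{n+1}=(1-\delta_n)h_n-\mu_n\lambda_nh_n'$ and
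$$t_{n+1}\ge\frac{(1-\delta_n)t_n+\delta_n}{1+\tau^2\lambda_n^2},\qquad|h_{n+1}|_2^2\ge\big((1-\delta_n)^2+\mu_n^2\lambda_n^2\big)|h_n|_2^2.$$
In particular $t_n|h_n|_2^2>0$ for all $n$. Suppose that $x_n\rightharpoonup0$. Then $t_n\to0$ and $(h_n)$ is bounded, so $t_n|h_n|_2^2\to0$. But for large $n$ we have $t_n\le1/4$, $\delta_n\le1/5$ and $\mu_n\ge\tau$, whence
$$t_{n+1}|h_{n+1}|_2^2\ge(1+3\delta_n)(1-\delta_n)^2\,t_n|h_n|_2^2\ge t_n|h_n|_2^2.$$
This is a contradiction.

## 5. Applications

We return to a general closed convex set $C$. For $F=0$, problem (1) is a variational inequality and $z_n=P_C(x_n-\lambda_nAx_n)$. The following consequence of Lemma 5(iii) and Corollary 12 includes this case.

**Corollary 17.** *Let $\dim\mathcal H<\infty$, let $A:C\to\mathcal H$ be continuous and paramonotone, and let $\Omega\ne\emptyset$. Under (9), with the steps of Corollary 12, the sequence generated by (2) converges to $P_\Omega u$.*

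For instance, with $K$ as in Example 16, the corollary applies to $Ax=Kx+\|x\|^2x$ on $\mathbb R^2$. This mapping is not a gradient. It is not inverse strongly monotone on any neighborhood of $0$, since $\langle Ax,x\rangle/\|Ax\|^2\le\|x\|^2$.

Next let $A=\nabla f$, where $f:\mathcal H\to\mathbb R$ is convex and differentiable. For $F=0$, the set $\Omega$ consists of the fixed points of $S$ that minimize $f$ over $C$. For gradients no modulus has to be known, because a backtracking test of the type used in [5, 8] finds suitable steps.

**Corollary 18.** *Let $f:\mathcal H\to\mathbb R$ be convex and differentiable, with $A=\nabla f$ uniformly continuous on bounded sets. Assume $\Omega\ne\emptyset$ and (9). Let $\lambda_n$ be the largest $\lambda\in\{1,1/2,1/4,\dots\}$ such that*
$$\lambda\|AT_\lambda x_n-Ax_n\|\le\tfrac14\|T_\lambda x_n-x_n\|.\tag{21}$$
*Then $A$ satisfies (U), $\lambda_n$ is well defined, and $x_n\to P_\Omega u$.*

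*Proof.* Let $\|x\|,\|y\|\le R$, $g=Ax-Ay$ and $\|g\|\ge t>0$. Choose $\delta>0$, depending only on $R$ and $t$, such that $\|Aw-Ax\|\le t/2$ whenever $\|w-x\|\le\delta$. The convex function $\phi=f-\langle Ay,\cdot\rangle$ is minimized at $y$ and has gradient $g$ at $x$. Therefore
$$\langle g,x-y\rangle\ge\phi(x)-\phi(y)\ge\phi(x)-\phi(x-\delta g/\|g\|)\ge\delta t/2.\tag{22}$$
Since $A$ is bounded on balls, Lemma 5(ii) gives (U).

If $r_n=0$, then $\lambda=1$ passes the test. Otherwise take $R\ge\|x_n\|+r_n$. By Lemma 7(a), $T_\lambda x_n\in C_R$ for all $\lambda\le1$. Every $\lambda\le\nu_R(r_n/4)/4$ satisfies (21): use Lemma 7(a) if $\|AT_\lambda x_n-Ax_n\|<r_n/4$, and (7) otherwise. Thus $\lambda_n$ exists and
$$\lambda_n\ge\nu_R(r_n/4)/8.\tag{23}$$

Let $x^*=P_\Omega u$. Adding the gradient inequalities for $f$ around the cycle $x_n,x^*,z_n$ gives
$$-\langle Ax_n-Ax^*,z_n-x^*\rangle\le\langle Az_n-Ax_n,z_n-x_n\rangle.$$
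With Lemma 7(b) and (21), this yields (12) with $\sigma=1/2$. So $(x_n)$ is bounded, and hence so is $(r_n)$. One value of $R$ therefore serves in (23) for all $n$. This gives (13), and Lemma 10 applies. □

Finally, Theorem 13 gives the exact worst-case exponent for Hölder gradients.

**Corollary 19.** *Let $C=\mathcal H$, $0<s\le1$, and let $f$ be convex and differentiable with $\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^s$ for some $M>0$ and all $x,y$. For fixed $R$,*
$$N_{\nabla f}(R,\varepsilon)=O(\varepsilon^{-2/s})\quad(\varepsilon\to0).$$
*For $f(\xi)=|\xi_1|^{1+s}/(1+s)$ on $\mathbb R^3$, we have $N_{\nabla f}(R,\varepsilon)\ge R^2\varepsilon^{-2/s}/729$ for all small $\varepsilon$.*

*Proof.* In (22), take $t=\|g\|$ and $\delta=(t/(2M))^{1/s}$. This shows that
$$\nu(t)=\tfrac12\min\{1,(2M)^{-1/s}t^{1/s-1}\}$$
is a modulus on $\mathcal H$, and the upper bound follows from Theorem 13. In the example, $\nabla f=\hat A$ with $A\xi=\operatorname{sgn}(\xi)|\xi|^s$ on $\mathbb R$. The pair $0,\varepsilon^{1/s}$ shows that $\nu_{R/3}(\varepsilon)\le\varepsilon^{1/s-1}$ for small $\varepsilon$. Now use (17). □

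**Remark 20.** The case $s=1$ lies within the setting of [1, 2]. Even there, no choice of parameters in (2) improves the worst-case order $\varepsilon^{-2}$ for the residual $\mathrm{res}$.
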